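\RequirePackage{fix-cm}
\documentclass[smallextended]{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathrsfs}
\begin{document}

\title{Reduction of controllable systems by feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study how far a globally controllable system can be reduced by static state feedback. Suppose that the state manifold has dimension $n\geq3$, that the control set is a connected manifold, and that the system is real analytic, or smooth with a Lie rank condition at each control value. For $q\geq2$, we prove that the system can be controlled by switching among $q$ feedback laws of its own regularity if and only if there are $q$ continuous feedback laws whose closed-loop vector fields have no common zero. Under these assumptions $n+1$ laws always suffice and may be needed, and two suffice if the linearisations at all equilibria are controllable. The criterion fails in dimension two. In every dimension and with no rank condition, we prove a global form of Heymann's lemma for control-affine systems with unbounded inputs and a nowhere vanishing input direction. As an application, a controllable second-order system with unbounded inputs, whose input fields have no common zero, has a controllable second-order lift with no additional inputs through every surjective submersion with connected fibres.
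\end{abstract}

\section{Introduction}\label{intro}

Morphisms make it possible to compare control systems of different sizes. Quotients \cite{TP} lead to a smaller state space, and the liftings of Grasse \cite{G05} lead to a larger one. In \cite{Xia}, Xia studies liftings of the tautological control systems of Lewis \cite{Lewis}, in which a system is a presheaf of vector fields. Reachability of the lift is obtained there by adding enough new inputs to span the fibres. This leads Xia to two further problems. One is to replace a sheaf of locally defined vector fields by a globally generated system, which is delicate in the real analytic case. The other is to lower the number of inputs, which is done in part for systems of second-order type.

Both problems make sense for any controllable system $x'=F(x,u)$. Its closed-loop vector fields $x\mapsto F(x,k(x))$ form a tautological control system, and we ask how little of that system is needed for controllability.

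(i) For which $q$ are there $q$ globally defined feedback laws such that any state can be steered to any other by switching among them?

(ii) When can a prescribed group of inputs be replaced by state feedback without losing controllability? In particular, are the inputs added in a lifting needed at all?

For linear systems the answer is Heymann's lemma \cite{Hey}: if $(A,B)$ is controllable and $b\neq0$ lies in the range of $B$, then $(A+BK,b)$ is controllable for some $K$. When all velocities are admissible, question (i) is answered by Levitt and Sussmann \cite{LS}: every connected manifold carries a controllable pair of vector fields. Lobry \cite{Lob} had shown that a generic pair satisfies the Lie algebra rank condition. The reduction of nonlinear systems to one input was taken up by Tsinias and Kalouptsidis \cite{TK}. To our knowledge, the existing results for general nonlinear systems concern accessibility, which is much weaker than global controllability in forward time.

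Our main result, Theorem \ref{main}, answers question (i) in dimension $n\geq3$ when the control set is a connected manifold. It covers all such real analytic systems, and the smooth ones that satisfy condition (R) of Section \ref{prel}. The dependence on $u$ may be nonlinear, the controls may be bounded, and the state manifold may be noncompact. The theorem says that, for $q\geq2$, the only obstruction is that the closed-loop fields may be topologically forced to have a common zero. This obstruction does occur: a bilinear system on $\mathbb{RP}^n$ needs $n-1$ inputs, while its lift to the sphere needs one. For question (ii), Theorem \ref{elim} shows that inputs can be eliminated whenever the remaining ones enter affinely, are unbounded, and have vector fields with no common zero. This needs no assumption on dimension or rank.

Section \ref{prel} fixes the terminology and gives a form of the stability of controllability under perturbation. Section \ref{red} contains the two theorems, the resulting bounds, and examples that show the role of the hypotheses. Section \ref{second} treats liftings of second-order type systems.

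\section{Preliminaries}\label{prel}

All manifolds are Hausdorff, second countable and without boundary, and $r\in\{\infty,\omega\}$. The state manifold $M$ is connected, of class $C^r$ and of dimension $n\geq1$. It carries an auxiliary Riemannian metric. The flow of a vector field $X$ is written $e^{tX}$.

\begin{definition}\cite{Lewis}
A smooth tautological control system $\mathfrak G=(M,\mathscr F)$ assigns to each open $V\subseteq M$ a set $\mathscr F(V)$ of smooth vector fields on $V$, called local sections, so that restrictions of local sections are local sections.
\end{definition}

A family of vector fields defined on open sets generates such a system by restriction, and we identify the family with this system. It is globally generated if the fields are defined on all of $M$. A \emph{trajectory} is a finite concatenation of integral arcs of local sections, each followed in forward time. The system is \emph{controllable} if there is a trajectory from any point to any other. We write $\operatorname{cone}_x\mathfrak G$ for the set of nonnegative linear combinations of values of local sections at $x$.

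\begin{definition}
A $C^r$ control system is a triple $\Sigma=(M,F,U)$, where $U$ is a connected $C^r$ manifold and $F:M\times U\to TM$ is a $C^r$ map with $F(x,u)\in T_xM$. It is controllable if the family of fields $F^u=F(\cdot,u)$ is. A feedback is a continuous map $k:M\to U$, and its closed-loop field is $F^k(x)=F(x,k(x))$.
\end{definition}

Allowing locally essentially bounded controls gives the same notion of controllability \cite{GS}; see also \cite[Theorem 3]{Jou}. We use the following known facts.

\begin{description}
\item[(F1)] \cite{S76} Let a family of smooth vector fields on $M$ be controllable, and let $x,y\in M$. There are members $Y_1,\dots,Y_s$ and $t^*\in(0,\infty)^s$ such that $t\mapsto e^{t_sY_s}\circ\dots\circ e^{t_1Y_1}(x)$ has value $y$ and rank $n$ at $t^*$.
\item[(F2)] \cite{SJ} A controllable family of analytic vector fields on $M$ generates a Lie algebra of rank $n$ at every point.
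\item[(F3)] \cite{Gra}, \cite[Chapter 2]{Hir} A $C^r$ manifold has a $C^r$ embedding in a Euclidean space. A continuous map between $C^r$ manifolds can be deformed to a $C^r$ map within any of its neighbourhoods in the strong $C^0$ topology.
\item[(F4)] Let $J^s=J^s(M,U)$ be a jet space. Suppose that $Z\subseteq J^s$ is covered by countably many smooth images of manifolds of dimension less than $\dim J^s-n$. Then the smooth maps whose $s$-jets avoid $Z$ are dense in the strong $C^\infty$ topology.
\end{description}

Fact (F4) is the elementary case of Thom's transversality theorem \cite[Chapter 3]{Hir}. Avoiding a small compact piece of one image is an open condition. It is achieved by adding, in a chart, almost any small polynomial of degree at most $s$. Baire's theorem then applies.

\begin{definition}
The system $\Sigma$ satisfies condition (R) if, for every $(x,u)\in M\times U$, the vector fields $\partial_u^\alpha F^u$, $|\alpha|\geq0$, generate a Lie algebra of rank $n$ at $x$. The derivatives are taken in any chart of $U$ around $u$.
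\end{definition}

Conditions of this kind appear in \cite{Cor}. For $F=f_0+\sum u^if_i$ with $U\subseteq\mathbb R^m$ open, (R) is the usual Lie algebra rank condition.

\begin{proposition}\label{anal}
A controllable $C^\omega$ control system satisfies (R).
\end{proposition}
\begin{proof}
Suppose that $\xi\in T_x^*M$ annihilates the Lie algebra associated with $u$. For any iterated bracket, the function
\[(u_1,\dots,u_s)\mapsto\langle\xi,[F^{u_1},[\dots,F^{u_s}]](x)\rangle\]
is analytic on the connected manifold $U^s$, and its Taylor series at $(u,\dots,u)$ is zero. It therefore vanishes, and (F2) gives $\xi=0$.\qed
\end{proof}

To deal with noncompact $M$, fix nonempty relatively compact open sets $O_i$, $i\geq1$, that cover $M$ and satisfy $\overline O_i\subseteq O_{i+1}$. Put $S_1=\overline O_2$, $M_1=M$, and
\[S_i=\overline O_{i+1}\setminus O_i,\qquad M_i=M\setminus\overline O_{i-1}\qquad(i\geq2).\]
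A system is controllable as soon as it has all of the following properties.

\begin{description}
\item[(C$_1$)] Every point of $S_1$ can be steered to every point of $S_1$.
\item[(C$_i$)] For $i\geq2$, every point of $S_i$ can be steered to some point of $O_i$, and can be reached from some point of $O_i$.
\end{description}

In a controllable system, (C$_i$) can be realised by trajectories in $M_i$. For $i\geq2$, stop a trajectory to $O_1$ just before it first meets $\overline O_{i-1}$, and argue in the same way in reversed time. Note also that a collection consisting of finitely many subsets of each $M_i$ is locally finite.

Let $\mathscr X$ be a family of smooth vector fields on $M$. A \emph{test} for $\mathscr X$ is a triple $(K,Y,\epsilon)$ with $K\subseteq M$ compact, $Y\in\mathscr X$ and $\epsilon>0$. A system $\mathfrak G$ \emph{passes} the test if
\[\operatorname{dist}(Y(x),\operatorname{cone}_x\mathfrak G)<\epsilon\qquad\text{for all }x\in K.\]
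The next statement is a variant of the openness theorems of Sussmann \cite{S76} and Grasse \cite{G84}, and rests on the same topological idea.

\begin{proposition}\label{tests}
If $\mathscr X$ is controllable, there are tests $(K_j,Y_j,\epsilon_j)$ for $\mathscr X$, with $(K_j)$ locally finite, such that every smooth tautological control system that passes all of them is controllable.
\end{proposition}
\begin{proof}
Let $Y\in\mathscr X$ and $\delta>0$. Let $A\subseteq[0,\infty)\times M$ be a compact subset of the domain of the flow of $Y$, and let $K$ be a compact neighbourhood of $\{e^{\tau Y}(x):(t,x)\in A,\ 0\leq\tau\leq t\}$. Suppose that $\mathfrak G$ passes $(K,Y,\epsilon)$. A partition of unity gives a finite sum $Y'=\sum_{a=1}^l\lambda_aZ_a$ with $|Y'-Y|<\epsilon$ on $K$. Here $Z_a$ is a local section of $\mathfrak G$, and $\lambda_a\geq0$ is smooth with compact support in the domain of $Z_a$.

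If $\epsilon$ is small in terms of $Y,A,K,\delta$ alone, Gronwall's inequality shows that the flows of $Y'$ and $Y$ are $\delta/2$-close on $A$. The continuous maps
\[\Psi_N(t,x)=\bigl(e^{(t/N)\lambda_1Z_1}\circ\dots\circ e^{(t/N)\lambda_lZ_l}\bigr)^N(x)\]
converge uniformly on $A$ to the flow of $Y'$. Thus some $\Psi_N$ is $\delta$-close to the flow of $Y$. Moreover, $\mathfrak G$ steers $x$ to $\Psi_N(t,x)$.

Now consider a trajectory of $\mathscr X$ from $x$ with durations $t^*$. Let $E(t,x')$ be its endpoint as a function of the durations and the initial point. By composing the maps above, finitely many tests ensure that $E$ has a continuous approximation $\Psi$, of any prescribed accuracy on a fixed small neighbourhood of $(t^*,x)$, such that $\mathfrak G$ steers $x'$ to $\Psi(t,x')$. The compact sets of these tests can be put in any neighbourhood of the trajectory.

For $x,y\in S_1$, choose the trajectory by (F1). There is a small closed $n$-disc through $t^*$ that $E(\cdot,x)$ maps diffeomorphically onto a coordinate ball centred at $y$. By Brouwer's theorem, every continuous map of this disc that is close enough to $E(\cdot,x)$ covers the ball of half the radius. Hence finitely many tests ensure that $\mathfrak G$ steers all points of a fixed neighbourhood of $x$ to all points of a fixed neighbourhood of $y$. By compactness, finitely many tests ensure (C$_1$).

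For $i\geq2$ and $x\in S_i$, use a trajectory in $M_i$ from $x$ to $O_i$. Finitely many tests in $M_i$ ensure that $\mathfrak G$ steers a fixed neighbourhood of $x$ into $O_i$. By compactness and time reversal, finitely many tests in $M_i$ ensure (C$_i$).\qed
\end{proof}

\section{Reduction of controllable systems}\label{red}

\subsection{Existence of controllable globally generated subsystems}

\begin{theorem}\label{main}
Let $\Sigma=(M,F,U)$ be a controllable $C^r$ control system with $n\geq3$. If $r=\infty$, assume (R). For $q\geq2$ the following statements are equivalent:

(a) there are $C^r$ feedbacks $k_1,\dots,k_q$ such that $\{F^{k_1},\dots,F^{k_q}\}$ is controllable;

(b) there are continuous feedbacks $k_1,\dots,k_q$ such that $F^{k_1},\dots,F^{k_q}$ have no common zero.

\noindent Moreover, every $q$-tuple as in (b) can be deformed, through such $q$-tuples, to one as in (a).
\end{theorem}

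A common zero cannot be left, so (a) implies (b). For the converse we first make the $q$-tuple accessible. We then build a locally finite set of arcs of $\Sigma$ into it, without destroying the local motions that connect these arcs. By Proposition \ref{anal}, (R) holds in both regularity classes. The hypotheses of the theorem are in force throughout this subsection.

The first lemma is a genericity statement in the spirit of \cite{Lob,Cor}. Its conclusion is a form of the nontangency property of \cite{G92}.

\begin{lemma}\label{generic}
A $q$-tuple as in (b) can be deformed, through such $q$-tuples, to a smooth one for which no submanifold of dimension less than $n$ is tangent to all the fields $X_i=F^{k_i}$.
\end{lemma}
\begin{proof}
Having no common zero is an open condition in the strong $C^0$ topology. By (F3) and (F4), it suffices to find a set $Z\subseteq J^s(M,U^q)$ as in (F4) that is met by the jet of every smooth $k=(k_1,\dots,k_q)$ which satisfies (b) and has such a submanifold $N$.

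Let $d=\dim N$, so $1\leq d<n$. Fix countable atlases of $M$ and $U$. After shrinking $N$ and relabelling, we may assume that each $k_i(N)$ lies in a chart, that $N$ is a graph $z=g(y)$ with $y=(y_1,\dots,y_d)$, and that the $y_1$-component of $X_1$ does not vanish on $N$. Write $F=(F_y,F_z)$, $\bar k_i(y)=k_i(y,g(y))$, and
\[H(y,u)=F_z(y,g(y),u)-Dg(y)F_y(y,g(y),u).\]
Tangency means that $H(y,\bar k_i(y))=0$. For $i=1$ this reads
\begin{equation}\label{transport}
\partial_{y_1}g=\Bigl(F_z-\sum_{l\geq2}F_{y_l}\,\partial_{y_l}g\Bigr)\Big/F_{y_1},
\end{equation}
with $F$ evaluated at $(y,g(y),\bar k_1(y))$.

The functions $(\partial_u^\alpha H)(y,\bar k_2(y))$ cannot all vanish identically. Otherwise $H$ would vanish to infinite order at each point $(y,u)$ of the graph of $\bar k_2$. All the fields $\partial_u^\alpha F^{u}$ would then be tangent to $N$ to infinite order at $(y,g(y))$. Brackets inherit this property, which contradicts (R).

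Take $\alpha$ of least order for which the function is not identically zero, and remove one derivative. We obtain a component $G$ of some $\partial_u^\beta H$, a coordinate $u^a$ and a point $y_0$ such that
\begin{equation}\label{regular}
G(y,\bar k_2(y))\equiv0,\qquad \partial_{u^a}G(y_0,\bar k_2(y_0))\neq0.
\end{equation}
Put $x_0=(y_0,g(y_0))$ and consider the following data:
\begin{itemize}
\item the point $x_0$;
\item the derivatives of $g$ at $y_0$ of orders $1$ to $s+1$ that do not involve $y_1$, which are at most $(n-d)\binom{s+d}{d-1}$ numbers;
\item the derivatives of $k$ at $x_0$ of orders $0$ to $s$ in the coordinates $(y,z-g(y))$, omitting the $\binom{s+d}{d}-1$ derivatives of $\bar k_2^a$ of positive order.
\end{itemize}
Differentiating (\ref{transport}), by induction on the number of $y_1$-derivatives, expresses the $(s+1)$-jet of $g$ at $y_0$ in terms of these data. Differentiating (\ref{regular}) then gives the omitted derivatives. Hence $j^sk(x_0)$ is a smooth function of the data, defined on the open set where $F_{y_1}$ and $\partial_{u^a}G$ are nonzero. This function depends only on $F$ and on the choice of charts and indices, and there are countably many such choices.

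The number of data falls short of $\dim J^s(M,U^q)$ by at least
\[\binom{s+d}{d}-1-(n-d)\binom{s+d}{d-1}=\binom{s+d}{d-1}\Bigl(\frac{s+1}{d}-n+d\Bigr)-1.\]
For large $s$ this exceeds $n$ for all $1\leq d<n$. Let $Z$ be the union of the images of these functions.\qed
\end{proof}

Fix $\mathscr X=\{X_1,\dots,X_q\}$ as in Lemma \ref{generic}. A \emph{link} in an open set $\Omega$ is a pair $(A,B)$ of nonempty open subsets of $\Omega$ such that every point of $A$ can be steered to every point of $B$ by a trajectory of $\mathscr X$ in $\Omega$.

\begin{lemma}\label{links}
For each $x\in\Omega$ there is a link $(A,B)$ in $\Omega$ with $x\in A$, and there is one with $x\in B$.
\end{lemma}
\begin{proof}
We use Krener's argument \cite{Kre}. Suppose that a submanifold of dimension $d<n$ consists of points reachable from $x$ in $\Omega$. Some $X_i$ fails to be tangent to it at some point. Flowing a small piece around that point for small positive times gives such a submanifold of dimension $d+1$. Starting from $\{x\}$, we find a nonempty open set $V$ reachable from $x$ in $\Omega$.

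Choose $z\in V$. The same argument gives a nonempty open set $B$ reachable from $z$ in $\Omega$. In reversed time it gives a nonempty open $V'\subseteq V$ whose points can be steered to $z$ in $V$. A composition of flows that takes $x$ into $V'$ within $\Omega$ does the same for a neighbourhood $A$ of $x$. Thus $(A,B)$ is a link. Time reversal gives the second assertion.\qed
\end{proof}

\begin{definition}
A lane is a nonconstant embedded compact integral arc of some $F^u$, together with two distinct indices $e,c\in\{1,\dots,q\}$, such that $X_e$ has no zero on the arc and is linearly independent of $F^u$ on a dense subset of it. We call $c$ the colour of the lane. A chain in $\Omega$ consists of links $(A_0,B_0),\dots,(A_s,B_s)$ in $\Omega$ and lanes $\gamma_1,\dots,\gamma_s$ in $\Omega$, where $\gamma_j$ starts in $B_{j-1}$ and ends in $A_j$.
\end{definition}

The field $X_c$ will be changed so that it follows the lane. The field $X_e$ will be kept as a means of leaving it.

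\begin{lemma}\label{chains}
Suppose that a trajectory of $\Sigma$ in $\Omega$ leads from $x$ to an open set $V\subseteq\Omega$. Then $x$ has a neighbourhood $A_0$ with the following property. Given finitely many lanes, there is a chain in $\Omega$ that begins with $A_0$, satisfies $B_s\subseteq V$, and has its lanes disjoint from each other and from the given ones.
\end{lemma}
\begin{proof}
Discard constant pieces of the trajectory and subdivide it. It then consists of embedded arcs of fields $F^{u_j}$ with durations $T_j>0$, $1\leq j\leq s$, such that the $j$th arc lies in $\Omega_j=\Omega\cap\{X_{e_j}\neq0\}$ for some $e_j$. Put $V_s=V$. Working backwards, choose open neighbourhoods $V_{j-1}\subseteq\Omega$ of the initial point of the $j$th arc and $U_j$ of $u_j$ such that, for $(z,u)\in V_{j-1}\times U_j$, the arc
\begin{equation}\label{arc}
t\mapsto e^{tF^u}(z),\qquad 0\leq t\leq T_j,
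\end{equation}
is embedded, lies in $\Omega_j$ and ends in $V_j$.

The vectors $X_{e_j}(z)$ and $F(z,u)$ are independent on an open dense subset of $\Omega_j\times U$. Indeed, if they were dependent on an open set, all the fields in (R) would locally be multiples of $X_{e_j}$. For fixed $t$, the map $(z,u)\mapsto(e^{tF^u}(z),u)$ is a local diffeomorphism. Taking for $t$ the rational multiples of $T_j$ in $[0,T_j]$, we see that (\ref{arc}) is a lane for a residual set of $(z,u)$. Its colour can be any index other than $e_j$.

The arc (\ref{arc}) misses a given lane $\gamma$ for an open set of $(z,u)$. This set is dense. For fixed $u$, the exceptional points $z$ lie in the image of $(t,\tau)\mapsto e^{-tF^u}(\gamma(\tau))$, which has measure zero because $n\geq3$.

By Lemma \ref{links}, choose a link $(A_0,B_0)$ in $V_0$ with $x\in A_0$. This choice does not involve the given lanes. Once $B_{j-1}\subseteq V_{j-1}$ is known, choose a lane (\ref{arc}) that starts in $B_{j-1}$ and misses all the given and previously chosen lanes. Then choose a link $(A_j,B_j)$ in $V_j$ such that $A_j$ contains its endpoint.\qed
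\end{proof}

\begin{lemma}\label{avoid}
Consider a locally finite family of pairwise disjoint lanes, and let $\Gamma_c$ be the union of those of colour $c$. Let $(A,B)$ be a link in $\Omega$, and let $K\subseteq A$ and $L\subseteq B$ be compact. There are compact sets $C_c\subseteq\Omega\setminus\Gamma_c$, $1\leq c\leq q$, such that every point of $K$ can be steered to every point of $L$ by a trajectory of $\mathscr X$ whose $X_c$-arcs lie in $C_c$ for each $c$.
\end{lemma}
\begin{proof}
By compactness it suffices to treat small neighbourhoods of given points $x\in A$ and $y\in B$. The set $\Gamma=\bigcup_c\Gamma_c$ is closed.

Suppose that $x$ lies on a lane with indices $e,c$. A short forward arc of $X_e$ from $x$ lies in $A$ and meets no other lane, so it misses $\Gamma_e$. It is not contained in the lane through $x$, since $X_e$ would then be tangent to a subarc of that lane. It therefore contains a point $x'\in A\setminus\Gamma$. If $x\notin\Gamma$, put $x'=x$. Obtain $y'\in B\setminus\Gamma$ from $y$ in the same way in reversed time.

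Choose a link $(A',B')$ with $x'\in A'$ in an open set with compact closure in $A\setminus\Gamma$. Choose a link $(A'',B'')$ with $y'\in B''$ in an open set with compact closure in $B\setminus\Gamma$. Since $(A,B)$ is a link, some trajectory of $\mathscr X$ in $\Omega$ runs from $B'$ to $A''$. Keep its fields and durations, and move its initial point slightly. The initial points for which it meets $\Gamma$ lie in countably many smooth images of subsets of $\mathbb R^2$. As $n\geq3$, we obtain a trajectory $\xi$ from $B'$ to $A''$ in $\Omega\setminus\Gamma$.

A point near $x$ is now steered to a point near $y$ as follows. Follow the flow that takes $x$ to $x'$, use $(A',B')$ to reach the start of $\xi$, follow $\xi$, use $(A'',B'')$, and follow the flow that takes $y'$ to $y$. The three middle stages stay in a fixed compact subset of $\Omega\setminus\Gamma$. Each outer stage, if present, uses a single field $X_e$ in a fixed compact subset of $\Omega\setminus\Gamma_e$.\qed
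\end{proof}

\medskip
\noindent\emph{Proof of Theorem \ref{main}.}
Start from a $q$-tuple as in (b) and apply Lemma \ref{generic}.

\emph{Step 1: choice of the chains.} For $(x,y)\in S_1\times S_1$, choose a link $(V,B)$ in $M$ with $y\in B$, and a trajectory of $\Sigma$ from $x$ to $V$. In the chains given by Lemma \ref{chains}, the last link $(A_s,B_s)$ may be replaced by $(A_s,B)$, which is also a link. Choose compact neighbourhoods $K\subseteq A_0$ of $x$ and $L\subseteq B$ of $y$. Retain finitely many pairs $(x,y)$ for which the sets $K\times L$ cover $S_1\times S_1$.

For $i\geq2$ and $x\in S_i$, apply Lemma \ref{chains} with $\Omega=M_i$ and $V=O_i\cap M_i$. Choose a compact neighbourhood $K\subseteq A_0$ of $x$, and retain finitely many $x$ for which these sets cover $S_i$. Here $L$ will be any single point of the last set $B_s$ of the chain. Do the same in reversed time.

We have specified countably many chains to be built, finitely many in each $M_i$. Build them one after another, each time avoiding the finitely many lanes already chosen. The resulting lanes are pairwise disjoint and locally finite. Suppose that a system steers every point of $K$ to every point of $L$ for each of these chains. Then it satisfies all the conditions (C$_i$), so it is controllable.

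\emph{Step 2: protection of the links.} Apply Lemma \ref{avoid} to each link of each chain, with $\Omega$ the corresponding $M_i$. The initial compact set is the endpoint of the preceding lane, or $K$ for the first link. The final compact set is the initial point of the next lane, or $L$ for the last link. For each $c$, let $E_c$ be the union of all the compact sets $C_c$ obtained. This union is locally finite, so $E_c$ is closed. It is disjoint from $\Gamma_c$.

\emph{Step 3: change of the feedbacks.} An embedded compact arc has arbitrarily small neighbourhoods diffeomorphic to $\mathbb R^n$. For each lane, with control value $u$ and indices $e,c$, choose such a neighbourhood $D\subseteq\{X_e\neq0\}\setminus E_c$. Choose these neighbourhoods pairwise disjoint and locally finite.

Since $D$ is contractible and $U$ is connected, there is a smooth homotopy $\Theta:D\times[0,1]\to U$ from $k_c|D$ to the constant $u$. Let $\chi:D\to[0,1]$ be smooth, compactly supported and equal to $1$ on the lane. On $D$, replace $k_c(x)$ by $\Theta(x,\tau\chi(x))$, where $\tau$ runs from $0$ to $1$. No common zero appears, because $X_e$ is unchanged on $D$.

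Let $\widetilde X_1,\dots,\widetilde X_q$ be the closed-loop fields at $\tau=1$. Each lane of colour $c$ is an integral arc of $\widetilde X_c$, and $\widetilde X_c=X_c$ on $E_c$. The new family can thus follow every chain from any point of $K$ to any point of $L$. By Step 1 it is controllable.

\emph{Step 4: regularity.} Apply Proposition \ref{tests} to $\{\widetilde X_1,\dots,\widetilde X_q\}$. The tests are locally finite. They are therefore passed by the closed-loop fields of every smooth $q$-tuple in a strong $C^0$ neighbourhood of the one just constructed. Now (F3) completes the proof.\qed

\begin{remark}
Let $\mathfrak G$ be the tautological control system of all closed-loop fields of local $C^r$ feedbacks. Statement (a) gives a controllable system $\mathfrak H$ with $q$ global generators. The identity of $M$ and the inclusion of local sections form a trajectory-preserving morphism from $\mathfrak G$ to $\mathfrak H$ in the sense of \cite{Lewis}. For an analytic system, the theorem shows that analytic generators can be as few as smooth ones.
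\end{remark}

\subsection{The least number of generators and of inputs}

Let $\mu(\Sigma)$ be the least number of $C^r$ feedbacks whose closed-loop fields form a controllable family. One field is never enough when $n\geq2$. Under the hypotheses of Theorem \ref{main}, $\mu(\Sigma)$ is thus the least $q\geq2$ for which (b) holds.

\begin{corollary}\label{bounds}
Under the hypotheses of Theorem \ref{main} the following statements hold:

(i) $\mu(\Sigma)\leq n+1$;

(ii) if $1\leq d\leq n$ and $\partial_uF$ has rank at least $d$ at every zero of $F$, then $\mu(\Sigma)\leq\lfloor n/d\rfloor+1$;

(iii) if $(\partial_xF,\partial_uF)$ has rank $n$ at every zero of $F$, then $\mu(\Sigma)=2$. This holds in particular if the linearisations at all equilibria are controllable.
\end{corollary}
\begin{proof}
Let $\mathcal E\subseteq M\times U$ be the zero set of $F$. In case (ii), $\mathcal E$ is covered by countably many sets $\{G=0\}$, where $G$ is a locally defined smooth map to $\mathbb R^d$ with $\partial_uG$ surjective. The same holds in case (i) with $d=1$. Indeed, at each point of $\mathcal E$ some $\partial_u^\alpha F$ is nonzero by (R). Choose $\alpha$ of least order, and take for $G$ a suitable component of a derivative of order $|\alpha|-1$.

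The set of $(x,u_1,\dots,u_q)$ with all $(x,u_i)\in\mathcal E$ is therefore covered by countably many submanifolds of codimension $qd$. If $qd>n$, then (F4) with $s=0$ gives (b).

In case (iii), $\mathcal E$ is a closed submanifold of codimension $n$. Choose $k_1$ with graph transverse to it. The zeros of $F^{k_1}$ form a closed discrete set. By controllability, $F(x,u_x)\neq0$ for some $u_x$ at each such zero $x$. Since $U$ is connected, there is a feedback $k_2$ with $k_2(x)=u_x$ at all of them.\qed
\end{proof}

For example, when $n\geq3$, every bracket-generating $C^r$ subbundle of $TM$ of rank greater than $n/2$ has two $C^r$ sections that form a controllable pair. To see this, take $F=\sum u^jV_j$ with finitely many spanning sections $V_j$. The case of $TM$ itself is the smooth or analytic theorem of \cite{LS} in these dimensions.

\begin{corollary}\label{inputs}
Let $\Sigma$ satisfy the hypotheses of Theorem \ref{main}, with $U=\mathbb R^m$ and $F=f_0+\sum u^if_i$. The least $p$ for which a $C^r$ feedback $u=\alpha(x)+\beta(x)v$, $v\in\mathbb R^p$, gives a controllable system is $\mu(\Sigma)-1$.
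\end{corollary}
\begin{proof}
Given $k_1,\dots,k_q$ as in (a), put $\alpha=k_q$ and let $\beta$ have the columns $k_i-k_q$, $i<q$. Conversely, suppose that $\alpha$ and $\beta=(\beta_1,\dots,\beta_p)$ give a controllable system. Then $p\geq1$, and the feedbacks $\alpha,\alpha+\beta_1,\dots,\alpha+\beta_p$ satisfy (b).\qed
\end{proof}

The next two examples show that the obstruction occurs. In both, $n\geq3$.

\begin{example}\label{proj}
The fields $R_i=x_i\partial_{x_0}-x_0\partial_{x_i}$, $1\leq i\leq n$, on $S^n\subseteq\mathbb R^{n+1}$ generate $\mathfrak{so}(n+1)$. So the bilinear system $x'=\sum u^iR_i(x)$ is controllable on $S^n$ and on $\mathbb{RP}^n$. For a feedback $k$ on $\mathbb{RP}^n$, the closed-loop field at $x_0=0$ is $\bigl(\sum k^i([x])x_i\bigr)\partial_{x_0}$. Its coefficient is an odd function on $S^{n-1}$. By the Borsuk--Ulam theorem, any $n-1$ such functions have a common zero. The fields $R_1,\dots,R_n$ have none. Thus $\mu=n$ on $\mathbb{RP}^n$, and exactly $n-1$ inputs are needed.

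On $S^n$, the field $\sum x_iR_i$ vanishes only at the two poles, where $R_1\neq0$. There one input suffices.
\end{example}

\begin{example}
Let analytic fields $V_1,\dots,V_l$ span the tangent bundle of $\mathbb{RP}^n$, and put
\[F([x],(a,w))=\langle a,x\rangle^2\sum_jw^jV_j([x]),\qquad|x|=1,\quad(a,w)\in\mathbb R^{n+1}\times\mathbb R^l.\]
Near each point, positive multiples of all the fields $\pm V_j$ are available, so the system is controllable. For $n$ feedbacks $(a_i,w_i)$, the odd map $x\mapsto(\langle a_i([x]),x\rangle)_{i}$ from $S^n$ to $\mathbb R^n$ has a zero. Hence $\mu=n+1$, and Corollary \ref{bounds}(i) is sharp.
\end{example}

Neither the restriction on the dimension nor condition (R) can simply be omitted from Theorem \ref{main}.

\begin{example}
Let $M=\mathbb R^2$, $U=\mathbb R$ and $F(x,u)=\cos3u\,(\cos u,\sin u)$. The values at $u=0,\pm2\pi/3$ positively span the plane, so this analytic system is controllable. The constant feedback $0$ gives a field without zeros, so (b) holds with $q=2$. The polar angle $\theta$ of any nonzero value of $F$ satisfies $\cos3\theta>0$. Hence no two nonzero values have opposite directions.

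Suppose that two smooth closed-loop fields $X_1,X_2$ form a controllable pair. Then $W=X_1+X_2$ has no zero. A closed trajectory made of nonconstant arcs has no cusps, so it is locally injective and contains a simple closed loop. Along this loop the angle from $W$ to the tangent stays in $(-\pi,\pi)$. At a corner its jump equals the exterior angle, because $W$ lies between $X_1$ and $X_2$. The total turning of the tangent therefore equals that of $W$. The latter is zero, since $W$ has no zero in the plane. This contradicts Hopf's theorem on turning tangents.
\end{example}

\begin{example}
Let $M=U=\mathbb R^3$. Let $\psi\geq0$ be smooth and vanish exactly on the ray $\{x_1\geq-3,\ x_2=x_3=0\}$. Consider
\[x_1'=u_1^2(1+x_1\tanh u_1)-1,\qquad x_2'=\psi(x)u_2,\qquad x_3'=\psi(x)u_3.\]
The values $u_1=0,\pm2$ move $x_1$ at will, and $x_2,x_3$ can be adjusted where $x_1<-3$. The system is thus controllable, and $u=0$ gives a field without zeros.

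All closed-loop fields are tangent to the ray. The two fields of a controllable pair must point in strictly opposite directions at each point of it with $x_1>-3$. Otherwise the part beyond that point could not be left, or could not be entered. So one field has $x_1'>0$ along the whole open ray. Its feedback satisfies $u_1\neq0$ there, with $u_1>0$ at $x_1=2$ and $u_1<0$ at $x_1=-2$. This contradicts continuity.
\end{example}

\subsection{Elimination of prescribed inputs}

We turn to question (ii). Here the dimension is arbitrary and (R) is not assumed. The proof combines the enlargement of a system by conjugation \cite{Jur} with a rapidly oscillating feedback, as in convex integration \cite{Gro}.

\begin{theorem}\label{elim}
Let $(M,F,U)$ be a $C^r$ control system, and let $b_1,\dots,b_p$, $p\geq1$, be $C^r$ vector fields. Suppose that $F(x,\cdot)$ is constant at each common zero $x$ of the $b_i$, if there are any. If
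\begin{equation}\label{big}
x'=F(x,u)+\sum_{i=1}^pv^ib_i(x),\qquad(u,v)\in U\times\mathbb R^p,
\end{equation}
is controllable, then there is a $C^r$ feedback $k:M\to U$ such that
\begin{equation}\label{small}
x'=F(x,k(x))+\sum_{i=1}^pv^ib_i(x),\qquad v\in\mathbb R^p,
\end{equation}
is controllable.
\end{theorem}
\begin{proof}
We first find a proper continuous function $h:M\to\mathbb R$ that is not constant on any nonconstant integral arc of any $b_i$. Choose countably many compact flow boxes $[0,T]\times D$ of the fields $b_i$ so that each such arc contains a full segment $[0,T]\times\{y\}$ of one box. Fix a proper continuous function $h_0$. For each box, consider the bounded continuous $\eta$ for which $h_0+\eta$ is nonconstant on every segment. They form an open set in the uniform norm. This set is dense: by uniform continuity it suffices to add a small extension of $\epsilon\sin Nt$ with $N$ large. Baire's theorem gives $h=h_0+\eta$.

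By Proposition \ref{tests} applied to (\ref{big}), the family $\mathscr X=\{F^u\}_{u\in U}\cup\{\pm b_i\}$ is controllable. Let $(K_j,Y_j,\epsilon_j)$ be the tests that the same proposition provides for $\mathscr X$. Let $J$ be the set of indices $j$ with $Y_j=F^{u_j}$ for some $u_j$. For $m\in\mathbb Z$ the set
\[J_m=\{j\in J:h(K_j)\cap[m-1,m+2]\neq\emptyset\}\]
is finite. Choose loops $c_m$ in $U$ with a common base point, such that $c_m$ passes through $u_j$ for all $j\in J_m$. Divide $[m,m+1]$ into $N_m$ equal cells, where $N_m$ will be chosen below. Let $\kappa:\mathbb R\to U$ run once through $c_m$ on each of these cells, and put $k=\kappa\circ h$.

Fix $j\in J$. Whatever the numbers $N_m$ are, $k(K_j)$ lies in the compact set $L_j$ formed by the loops $c_m$ with $j\in J_m$. The compact set
\[K_j'=\{x\in K_j:\max_{u\in L_j}|F(x,u)-Y_j(x)|\geq\epsilon_j\}\]
contains no common zero of the $b_i$. Choose $\sigma_j>0$ such that, for $x\in K_j$, $|s|\leq\sigma_j$ and all $i$, the point $e^{sb_i}(x)$ is defined and
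\[|h(e^{sb_i}(x))-h(x)|<1,\qquad|((e^{sb_i})^*Y_j)(x)-Y_j(x)|<\epsilon_j.\]
By the choice of $h$ and compactness, there is $\delta_j>0$ with the following property. For each $x\in K_j'$ there is an $i$ for which the interval $I=\{h(e^{sb_i}(x)):|s|\leq\sigma_j\}$ has length at least $\delta_j$.

Now choose $N_m>2/\delta_j$ for all $j\in J_m$. If $[m,m+1]$ meets $I$, then $j\in J_m$. Hence $I$ contains a whole cell, and $k(e^{sb_i}(x))=u_j$ for some $|s|\leq\sigma_j$. For this $s$, the pull-backs of $F^k$ and $Y_j$ by $e^{sb_i}$ agree at $x$. Using $s=0$ on $K_j\setminus K_j'$, we obtain
\begin{equation}\label{osc}
\min_{i,\ |s|\leq\sigma_j}|((e^{sb_i})^*F^k)(x)-Y_j(x)|<\epsilon_j\qquad(x\in K_j,\ j\in J).
\end{equation}
For each $j$, this is a $C^0$-open condition on the restriction of $k$ to a compact set, on which $h$ stays within distance $1$ of $h(K_j)$. These compact sets are locally finite. By (F3) we may therefore replace $k$ by a $C^r$ feedback that still satisfies (\ref{osc}).

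The tautological control system generated by the fields $\pm b_i$ and the locally defined fields $(e^{sb_i})^*F^k$ passes all the tests, so it is controllable. The flow of $(e^{sb_i})^*F^k$ is $e^{-sb_i}\circ e^{tF^k}\circ e^{sb_i}$. Hence $\{F^k,\pm b_1,\dots,\pm b_p\}$ is controllable. Finally, (\ref{small}) passes every test for this last family, because $(F^k\pm Nb_i)/N\to\pm b_i$ pointwise. A third application of Proposition \ref{tests} finishes the proof.\qed
\end{proof}

\begin{corollary}\label{heymann}
Let $x'=f_0(x)+\sum_{i=1}^mu^if_i(x)$, $u\in\mathbb R^m$, be a controllable $C^r$ system. Let $b=\sum\beta^if_i$, with $C^r$ coefficients, vanish only where all of $f_1,\dots,f_m$ vanish. Then there are $C^r$ functions $\alpha^i$ such that the single-input system
\[x'=f_0(x)+\sum_{i=1}^m\alpha^i(x)f_i(x)+v\,b(x),\qquad v\in\mathbb R,\]
is controllable.
\end{corollary}
\begin{proof}
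Adding the input field $b$ preserves controllability. Apply Theorem \ref{elim} with $p=1$ and $b_1=b$.\qed
\end{proof}

\begin{remark}
Corollary \ref{heymann} is Heymann's lemma for global controllability. As in the linear case, the remaining input direction is prescribed in advance. Example \ref{proj} shows that some assumption on the zeros of $b$ is necessary.
\end{remark}

\section{Control systems of second-order type}\label{second}

Following \cite{Xia}, a system $g_0+\sum_{i=1}^pv^ig_i$, $v\in\mathbb R^p$, on $TQ$ is of \emph{second-order type} if $T\pi(g_0(y))=y$ and $T\pi(g_i(y))=0$ for $i\geq1$ and all $y\in TQ$. Here $\pi:TQ\to Q$ is the projection. Given $\phi:P\to Q$, a system $f_0+\sum_{i=1}^pv^if_i$ on $TP$ is a \emph{lift with the same inputs} if $f_i$ and $g_i$ are $T\phi$-related for $0\leq i\leq p$. The lift is \emph{global in time} if every trajectory on $TQ$ lifts, with the same control and on its whole time interval, through every point lying over it.

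\begin{theorem}\label{lift}
Let $\phi:P\to Q$ be a surjective $C^r$ submersion with connected fibres. Let $\Sigma_2$ be a controllable $C^r$ system of second-order type on $TQ$ whose input fields $g_1,\dots,g_p$ have no common zero. Then $\Sigma_2$ has a controllable $C^r$ lift of second-order type with the same inputs. If $\phi$ is proper, this lift can be chosen global in time.
\end{theorem}
\begin{proof}
Embed $P$ in $\mathbb R^l$ by (F3). Let $\Pi_z$ be the orthogonal projection of $\mathbb R^l$ onto $\ker T_z\phi$. For a curve $\gamma$ in $P$, put $\nu=\Pi_\gamma\gamma'$. Require that $(\phi\circ\gamma)'$ solve $\Sigma_2$ with control $v$, and that
\begin{equation}\label{vert}
\Pi_\gamma\nu'=\Pi_\gamma w,\qquad w\in\mathbb R^l.
\end{equation}
In coordinates adapted to $\phi$, the first requirement determines the acceleration of the base coordinates. Equation (\ref{vert}) then determines that of the fibre coordinates. We obtain a $C^r$ second-order type system $F(\cdot,w)+\sum v^if_i$ on the connected manifold $TP$. Each $F^w$ is $T\phi$-related to $g_0$, and $f_i$ is $T\phi$-related to $g_i$. In particular, $f_1,\dots,f_p$ have no common zero. This is a system with added vertical inputs, as in \cite{Xia}.

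We show that it is controllable. Let $\xi_0,\xi_1\in TP$. Choose a trajectory of $\Sigma_2$ of duration $T>0$ from $T\phi(\xi_0)$ to $T\phi(\xi_1)$. It is the velocity of a $C^1$, piecewise smooth curve $c$ in $Q$.

Any two germs of smooth sections of $\phi$ at the same point can be joined by a smooth family of local sections. This is clear when their values lie in a common product chart, and it follows in general because the fibre is connected. Cover $c$ by finitely many domains of local sections, and pass from each section to the next along such a family during a short time. This gives a $C^1$, piecewise smooth lift $\gamma$ of $c$ with prescribed endpoints. Changing its fibre coordinates near $0$ and $T$ gives $\gamma'(0)=\xi_0$ and $\gamma'(T)=\xi_1$. The bounded control $w=\Pi_\gamma\nu'$ produces this curve, which proves controllability.

Theorem \ref{elim}, with $b_i=f_i$, now gives a $C^r$ feedback $w=k(\xi)$. With $f_0=F^k$ we have the required lift.

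Suppose that $\phi$ is proper. From (\ref{vert}) we get
\begin{equation}\label{energy}
\frac{d}{dt}|\nu|^2=2\langle\nu,w\rangle.
\end{equation}
The states that lie over a compact subset of $TQ$ and have $|\nu|\leq R$ form a compact set. So, when $w$ is bounded, a solution exists as long as its projection to $TQ$ does. It remains to show that $w$ can be confined to an open ball without losing controllability. Theorem \ref{elim}, with this ball as $U$, then gives a bounded $k$.

Fix a closed trajectory of $\Sigma_2$ of positive duration, based at $\eta\in TQ$. Let $Z$ be the compact set of states over $\eta$ with $\nu=0$. Any state can be steered to $Z$ with $|w|\leq1$, as follows. First reach a state over $\eta$ with $w=0$. Then repeat the closed trajectory, using $w=-\nu/|\nu|$ until $\nu=0$ and $w=0$ afterwards. By (\ref{energy}), $\nu$ reaches zero in finite time and stays there. In reversed time, any state can be reached from $Z$ with $|w|\leq1$.

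Any two states of $Z$ are joined over the closed trajectory by a curve $\gamma$ constructed as above. Nearby pairs are joined by $C^2$-small changes of its fibre coordinates near the two ends. The bound on $w$ is thus locally uniform on $Z\times Z$, and it is uniform by compactness.\qed
\end{proof}

\begin{remark}
The smooth lift in \cite[Section 4]{Xia} has at least $\dim P-\dim Q$ additional inputs, and its reachability is conditional on its being global in time. Theorem \ref{lift} uses no additional input, needs no such condition, and includes real analytic systems. On the other hand, it assumes controllability of $\Sigma_2$ and connectedness of all fibres, whereas \cite{Xia} works with reachability from one equilibrium and with the fibre over it. Our feedback need not be quadratic in the velocities, so we do not claim that the lift of an affine connection control system is again of that kind.
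\end{remark}

\end{document}
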